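# On the Possible Rate Regions for Zero-Error Source Coding with Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask which tradeoffs between forward rate and feedback rate can occur when a memoryless source is described with zero error to a receiver that has side information. We show that the uniform closure of the tradeoff curves of finite-alphabet sources consists exactly of the nonnegative continuous convex curves that fall with slope at most $-1$ until they become constant. In particular, one feedback bit can be worth arbitrarily many forward bits. Next, we construct uniform sources on arbitrarily large alphabets for which zero-rate feedback leaves a forward rate of at least $(1-\epsilon)H(X)$, while feedback at rate $O(\log(1/\epsilon))$ makes the forward rate vanish as the alphabet grows. Finally, we find the exact rate region for a family of nine-letter sources. Its boundary is curved, and a small feedback rate $r$ saves a forward rate of order $\sqrt r$. The converses hold for any number of rounds.

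## I. INTRODUCTION

When a link carries traffic in both directions, bits sent one way can sometimes replace bits sent the other way. The two directions rarely cost the same, so the rate of this exchange matters.

We study the exchange in the setting of Bakshi and Effros [1]. Terminal $\mathcal E_x$ observes a source $X$. Terminal $\mathcal E_y$ observes side information $Y$ and must recover $X$ with error probability exactly zero. The terminals communicate at expected rates $R_X$ forward and $R_Y$ backward. It is shown in [1] that enough feedback brings $R_X$ down to the Slepian–Wolf limit $H(X|Y)$ [2]. The rate region is also found there for distributions with full support and for those with cycle-free support. Every region in [1] has the form

$$\{R_X\ge H(X|Y),\quad R_Y\ge 0,\quad R_X+R_Y\ge \text{constant}\}. \tag{1}$$

In such a region, positive-rate feedback only moves traffic from one link to the other.

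Is this always so, and if not, which shapes can the region take? We answer this question up to arbitrarily small error. Time sharing and the one-for-one exchange of [1] turn out to be the only constraints on the shape.

Large gaps between one-way and interactive zero-error communication go back to Orlitsky [3], and the amortized total cost is studied in [4], [5]. Our baseline is feedback of rate zero over arbitrarily many rounds, which can already be far better than no feedback [1, Example 1]. Lower bounds for one-way codes therefore do not apply.

The converse that we need is closer to channel coding with zero undetected error. That capacity equals the Shannon capacity for cycle-free and factorizing channels [6], [7]. It has been bounded above through Sperner capacity [8] and, as a case of mismatched decoding, through auxiliary channels coupled to the true one [9], [10]. We also use an auxiliary channel, but we compare only the probabilities that a set of letters is ruled out. This comparison extends to blocks by the replacement argument that McDiarmid used in percolation [11]. We then apply a change of measure in the spirit of Dueck and Körner [12].

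Section II fixes the model. In Section III, Theorem 1 describes the possible tradeoffs, Theorem 2 treats uniform sources with bounded feedback rate, and Theorem 3 gives an exact curved region. Section IV contains three examples. Supporting lemmas are proved in the Appendix.

## II. PRELIMINARIES

Let $(X_i,Y_i)$ be drawn i.i.d. from a distribution $p_{XY}$ with positive marginals on a finite alphabet $\mathcal X\times\mathcal Y$. Write $W=p_{Y|X}$, and let

$$N(y)=\{x: W(y|x)>0\}$$

be the set of letters that $y$ leaves possible. Logarithms are to base 2, $h$ is the binary entropy function, $h^{-1}$ takes values in $[0,1/2]$, and $[m]=\{1,\dots,m\}$.

A blocklength-$n$ code is a finite exchange of binary messages $M=(M_1,M_2,\dots)$, some of which may be empty. Each message is a function of the sender's observation and the earlier messages. The earlier messages determine whether the exchange has ended and, if it has not, a prefix-free set containing the next message. The code is *zero-error* if $\mathcal E_y$ recovers $\mathbf x$ for every pair $(\mathbf x,\mathbf y)$ of positive probability. These are the conventions implicit in the proofs of [1].

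The rates $R_X$ and $R_Y$ are the expected numbers of bits sent by $\mathcal E_x$ and $\mathcal E_y$, divided by $n$. Since $H(M_i|M_1,\dots,M_{i-1})$ is at most the expected length of $M_i$, the chain rule gives

$$H(M)\le n(R_X+R_Y),\qquad H(M|X^n)\le nR_Y,\qquad H(M|Y^n)\le nR_X. \tag{2}$$

For a zero-error code, $H(M|Y^n)=nH(X|Y)$, so $R_X\ge H(X|Y)$.

The region $\mathcal R_Z(X,Y)$ is the closure of the set of pairs that are componentwise at least the rates of some zero-error code. It is convex by time sharing. We describe it by its *tradeoff curve*

$$F(r)=\min\{R_X:(R_X,r)\in\mathcal R_Z(X,Y)\},\qquad r\ge0.$$

Thus $F(0)$ is the least forward rate under asymptotically zero feedback.

Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, convex and nonincreasing, and

$$f(r+u)\le\max\{f(r)-u,\ f(\infty)\}\quad\text{for all } r,u\ge0. \tag{3}$$

## III. RESULTS

Two lemmas precede the theorems. The first applies the protocol of [1, Lemma 1] to each message of an interactive code.

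*Lemma 1:* If $(R_X,R_Y)\in\mathcal R_Z(X,Y)$, then $(H(X|Y),\,R_X+R_Y-H(X|Y))\in\mathcal R_Z(X,Y)$.

*Proof:* Run $L$ copies of a zero-error code in parallel, padding with empty messages, and fix $\gamma>0$. Feedback messages are sent unchanged. Let $M_i$ be a forward message, with history $P=(M_1,\dots,M_{i-1})$. Both terminals know a conditionally typical set $\mathcal T$, of size at most $2^{L(H(M_i|P)+\gamma)}$, that contains the $L$ copies of $M_i$ with probability tending to one. They proceed as follows.

1. $\mathcal E_x$ sends a random bin index of its sequence, at rate $H(M_i|P,Y^n)+\gamma$ per copy.
2. $\mathcal E_y$ forms the Slepian–Wolf estimate. It returns the position of the estimate among the members of $\mathcal T$ in that bin, using $\lceil L(I(M_i;Y^n|P)+\gamma)\rceil$ bits. If this is impossible, it returns an arbitrary string of that length.
3. $\mathcal E_x$ sends 1 if the position identifies its own sequence. Otherwise it sends 0 followed by the sequence.

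The sequence is always delivered correctly. On average the bin holds at most $2^{LI(M_i;Y^n|P)}$ other members of $\mathcal T$. By Markov's inequality and [2], some choice of bins therefore makes the probability of sending 0 vanish as $L\to\infty$.

As $\gamma\to0$, the total cost of this message tends to $H(M_i|P)$ per copy, so the sum rate does not increase. The forward costs add up to $H(M|Y^n)=nH(X|Y)$ per copy. ∎

For the converse, define a *list* to be a random set $S\subseteq\mathcal X$, jointly distributed with $X$, such that $X$ is uniform on $s$ given $S=s$. Let $w$ be a channel with the same support as $W$. We say that $S$ *dominates* $w$ if, for all $x\in\mathcal X$ and $T\subseteq\mathcal X$,

$$\sum_{y:\,N(y)\cap T=\emptyset}w(y|x)\ \le\ \Pr(S\cap T=\emptyset\mid X=x). \tag{4}$$

Only nonempty sets $T$ with $x\notin T$ need to be checked.

*Lemma 2:* Let $S$ be a list that dominates $w$. Let $C$ be a random variable, possibly constant, that is both a function of $X$ and a function of $S$. For every $(R_X,R_Y)\in\mathcal R_Z(X,Y)$ and $\lambda\ge1$,

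$$R_X+\lambda R_Y\ \ge\ -\lambda\sum_c p_C(c)\log\mathbf E\big[|S|^{-1/\lambda}\,\big|\,C=c\big]-\lambda D(W\|w|p_X). \tag{5}$$

In particular, if $S$ dominates $W$, then $F(0)\ge\mathbf E\log|S|$.

*Proof:* Fix a zero-error code. For a transcript $\mu$, let $A_\mu$ be the set of $\mathbf x$ with $p(\mathbf x,\mu)>0$. For $\mathbf x\in A_\mu$, let $B(\mathbf x,\mu)$ be the set of $\mathbf y$ such that $(\mathbf x,\mathbf y)$ has positive probability and produces $\mu$.

Suppose that $\mathbf y\in B(\mathbf x,\mu)$ and $\mathbf x'\in A_\mu\cap\prod_iN(y_i)$. Then $(\mathbf x',\mathbf y)$ has positive probability and, by induction on the messages, also produces $\mu$. Zero error forces $\mathbf x'=\mathbf x$. Hence $\prod_iN(y_i)$ misses $A_\mu\setminus\{\mathbf x\}$.

Now define

$$G(\mathbf x,\mu)=\Big\{\mathbf s: A_\mu\cap\prod_i s_i=\{\mathbf x\}\Big\},\qquad q(\mathbf x,\mu)=p^n_{S|X}\big(G(\mathbf x,\mu)\,\big|\,\mathbf x\big).$$

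By (4) and Lemma 3 of the Appendix, $q(\mathbf x,\mu)\ge w^n(B(\mathbf x,\mu)|\mathbf x)>0$. For fixed $\mathbf x$, the sets $B(\mathbf x,\mu)$ partition the support of $W^n(\cdot|\mathbf x)$ and have probabilities $p(\mu|\mathbf x)$. Data processing for divergence therefore gives

$$\Delta\triangleq-\mathbf E\log q(X^n,M)\le H(M|X^n)+nD(W\|w|p_X). \tag{6}$$

Write $c(x)$ and $c(s)$ for the value of $C$, and set

$$K_c=\mathbf E[|S|^{-1/\lambda}\mid C=c],\qquad \psi(s)=\frac{|s|^{-1/\lambda}}{K_{c(s)}},\qquad \pi(s)=p_S(s)\psi(s).$$

Then $\pi$ is a probability mass function. Whenever $p_{XS}(x,s)>0$,

$$p_X(x)\,p_{S|X}(s|x)=\frac{p_S(s)}{|s|}=\pi(s)\,\psi(s)^{\lambda-1}K_{c(x)}^{\lambda}. \tag{7}$$

Given $(X^n,M)$, draw $\mathbf S$ from $p^n_{S|X}(\cdot|X^n)$ conditioned on $G(X^n,M)$. Let $\pi^n$ and $\psi^n$ denote products over coordinates. For fixed $\mu$ the sets $G(\mathbf x,\mu)$ are disjoint, so

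$$\mathbf E\,\frac{\pi^n(\mathbf S)\,q(X^n,M)}{p(X^n|M)\,p^n_{S|X}(\mathbf S|X^n)}\le\sum_\mu p(\mu)\sum_{\mathbf x\in A_\mu}\pi^n(G(\mathbf x,\mu))\le1.$$

Jensen's inequality and (7) turn this into

$$-n\lambda\,\mathbf E\log K_C\le I(X^n;M)+\Delta+(\lambda-1)\,\mathbf E\log\psi^n(\mathbf S).$$

Further,

$$\mathbf E[\psi^n(\mathbf S)\,q(X^n,M)]\le\sum_{\mathbf x,\mathbf s}p^n_{XS}(\mathbf x,\mathbf s)\,\psi^n(\mathbf s)=1,$$

so $\mathbf E\log\psi^n(\mathbf S)\le\Delta$, again by Jensen's inequality. Combining these bounds with (6),

$$\begin{aligned}-n\lambda\,\mathbf E\log K_C&\le I(X^n;M)+\lambda\Delta\\&\le H(M)+(\lambda-1)H(M|X^n)+n\lambda D(W\|w|p_X).\end{aligned}$$

By (2), this proves (5) for every code, and hence on the whole region. For the last claim, take $w=W$, $C$ constant and $R_Y=0$, and let $\lambda\to\infty$. ∎

We can now describe the possible shapes of the region.

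*Theorem 1:* Every tradeoff curve is admissible. Conversely, for every admissible $f$ and every $\epsilon>0$, there is a finite-alphabet pair $(X,Y)$ with

$$\sup_{r\ge0}|F(r)-f(r)|\le\epsilon\qquad\text{and}\qquad|H(X)-f(0)|\le\epsilon.$$

Hence the uniform limits of tradeoff curves are exactly the admissible functions.

*Proof:* A tradeoff curve is convex and nonincreasing. It is continuous at 0 because the region is closed. Lemma 1 and time sharing give $F(\infty)=H(X|Y)$ and (3). Admissibility is preserved by uniform limits, so it remains to construct the sources.

We first build a source whose curve is nearly a single segment of a given slope $-a\le-1$. As in the league problem of [3], the receiver knows which one-bit question would settle its doubt. For large $m$, let $k=\lceil m^{1/a}\rceil$ and $t=\lceil\log m\rceil+1$. Lemma 4 provides functions $\phi_1,\dots,\phi_k:[m]\to\{0,1\}$ such that

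1) on any two letters, at most $2k/3$ of the functions are constant;
2) on any $t+1$ letters, fewer than $t^2$ of the functions are constant.

Put $N_\theta(x)=\{x\}\cup\{x':\phi_\theta(x')\ne\phi_\theta(x)\}$. Let $X$ and $\Theta$ be independent and uniform on $[m]$ and $[k]$. With probability $1-1/m$ set $\hat X=X$, and otherwise draw $\hat X$ uniformly from $N_\Theta(X)$. The *check source* of slope $-a$ has $Y=(\hat X,\Theta)$, so that $N(Y)=N_\Theta(\hat X)$. It admits the following code of blocklength one.

1. $\mathcal E_y$ sends $\Theta$.
2. $\mathcal E_x$ sends $\phi_\Theta(X)$.
3. $\mathcal E_y$ reports whether this bit equals $\phi_\Theta(\hat X)$. If it does, then $X=\hat X$. Otherwise $\mathcal E_x$ sends $X$.

This code has $R_X\le2$ and $R_Y=a^{-1}\log m+O(1)$.

For a matching converse, let $\beta=t^2/k$ and $d=\lfloor m/(4t)\rfloor$. With probability $\beta$ let $S=\{X\}$. Otherwise let $S$ be a uniformly random $d$-element set containing $X$. By symmetry, $S$ is a list.

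We verify (4) with $w=W$. For nonempty $T\not\ni x$, the left side is at most $1/m$ plus the fraction of the functions that are constant on $T\cup\{x\}$.

- If $|T|\ge t$, this is at most $1/m+(t^2-1)/k\le\beta$, and $S$ misses $T$ with probability at least $\beta$.
- If $|T|<t$, it is at most $1/m+2/3\le3/4$, and $S$ misses $T$ with probability at least $1-td/m\ge3/4$.

Thus $S$ dominates $W$. For fixed $\lambda\ge1$,

$$\begin{aligned}-\lambda\log\mathbf E|S|^{-1/\lambda}&\ge-\lambda\log(\beta+d^{-1/\lambda})\\&\ge\min\{\lambda\log(1/\beta),\ \log d\}-\lambda\\&\ge\min\{\lambda/a,\,1\}\log m-O(\log\log m).\end{aligned} \tag{8}$$

Now let $f$ be admissible. By (3), it first reaches $f(\infty)$ at a finite point $r_0$, and all its chords over $[0,r_0]$ have slope at most $-1$. Interpolating on a fine grid of $[0,r_0]$ preserves $f(0)$ and changes $f$ arbitrarily little. We may therefore assume that $f$ consists of $J\ge0$ segments followed by a constant. Let the segments have widths $b_1,\dots,b_J>0$ and slopes $-a_1\le\dots\le-a_J\le-1$. Then $f$ is the maximum of the constant $f(\infty)$ and the lines

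$$f_i(r)=f(\infty)+\sum_{j}b_j\min\{a_i,a_j\}-a_ir,\qquad i\in[J].$$

For large $m$, form a mixture of the following sources on disjoint alphabets, and let $C$ be the index of the component.

- With probability $a_jb_j/\log m$, for each $j\in[J]$, use the check source of slope $-a_j$.
- With probability $f(\infty)/\log m$, let $X$ be uniform on $m$ letters and let $Y$ be constant.
- With the remaining probability, let $X$ and $Y$ both be constant.

As $m\to\infty$, $H(C)\to0$ and $H(X)=f(0)+H(C)$.

Use the list above in each check component, and $S=N(Y)$ in the other two. The resulting list dominates $W$ and determines $C$. Lemma 2 with $\lambda=a_i$, together with (8), gives $F\ge f_i-o(1)$ uniformly in $r$. Also $F\ge H(X|Y)\ge f(\infty)$. Hence $F\ge f-o(1)$.

For the upper bound, fix $i\in\{0,\dots,J\}$. Terminal $\mathcal E_x$ first describes the sequence of components at rate $H(C)$. The terminals use the three-step code on letters from check components $1,\dots,i$. All other nonconstant letters are sent uncoded. This achieves

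$$R_X=f(\infty)+\sum_{j>i}a_jb_j+o(1),\qquad R_Y=\sum_{j\le i}b_j+o(1),$$

with $R_Y=0$ when $i=0$. These points converge to the vertices of $f$. Since $F$ is convex and nonincreasing, $F\le f+o(1)$ uniformly. ∎

The sources in Theorem 1 are far from uniform, and a single check source uses a feedback rate that grows with its alphabet. The next theorem shows that, even for uniform $X$, a bounded feedback rate can replace almost all of $H(X)$.

*Theorem 2:* Let $t\ge8$ be a power of two, and let $k=t^3\log(8t^2)$. For infinitely many $m$, there is a pair $(X,Y)$ with $X$ uniform on $m$ letters such that

$$F(0)\ge(1-7/t)\log m\qquad\text{and}\qquad F(\log k)=O(m^{-1/2}\log m).$$

*Proof:* Given $k\ge2$ linear orders $\prec_1,\dots,\prec_k$ on an $m$-letter alphabet, define an *ordered source* as follows. Let $X$ and $\Theta\in[k]$ be independent and uniform. With probability $1-1/m$ set $\hat X=X$, and otherwise draw $\hat X$ uniformly from $\{x':x'\preceq_\Theta X\}$. Let $Y=(\hat X,\Theta)$.

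Every ordered source satisfies the claimed upper bound. We use a checksum for one-sided errors, as in [13] and [8, Appendix A], with blocklength $n=\lceil\sqrt m\,\rceil$.

1. $\mathcal E_y$ sends $\Theta^n$.
2. $\mathcal E_x$ sends the sum over $i$ of the rank of $X_i$ under $\prec_{\Theta_i}$.
3. $\mathcal E_y$ reports whether $\hat X^n$ gives the same sum. If it does not, $\mathcal E_x$ sends $X^n$.

The rank of $\hat X_i$ never exceeds that of $X_i$, so equal sums imply $X^n=\hat X^n$. The sums differ with probability at most $n/m$. Thus $R_X=O(m^{-1/2}\log m)$ and $R_Y\le\log k+2/n$. Sending a fraction $2/n$ of the blocks uncoded brings $R_Y$ below $\log k$ and preserves the order of $R_X$.

We now choose the orders. Let $b=8t^2$, and let $\Sigma$ have $b^t$ elements. Lemma 5 gives $k$ orders on $\Sigma$, forming $k/2$ mutually reversed pairs, with the following property. For any $6k/t$ or more of the orders, fewer than $4t^2$ pairs $(\sigma,\sigma')$ have $\sigma$ before $\sigma'$ in all of them. Let $\mathcal X=\Sigma^\ell$, so that $m=b^{t\ell}$. Let $\prec_\theta$ be the lexicographic order induced by the $\theta$-th order on $\Sigma$.

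With probability $6/t$ let $S=\{X\}$. Otherwise color the elements of $\Sigma$ independently and uniformly with $b$ colors, and let $S$ be the set of words with the same color sequence as $X$. In both cases $S$ is the cell containing $X$ in a partition chosen independently of $X$, so $S$ is a list.

Fix $x$ and a nonempty $T\not\ni x$, and let

$$\mathcal J=\{\theta: x'\prec_\theta x\text{ for all }x'\in T\}.$$

Given $X=x$, the set $N(Y)$ contains every $x'\succeq_\Theta x$. Hence the left side of (4), with $w=W$, is at most $|\mathcal J|/k$. If $|\mathcal J|<6k/t$, the event $S=\{X\}$ already gives (4).

Suppose that $|\mathcal J|\ge6k/t$. For each $x'\in T$, take the letters of $x'$ and $x$ at the first position where they differ. All orders in $\mathcal J$ agree on this pair, so fewer than $4t^2$ distinct pairs arise, however large $\ell$ is. With probability at least $1-4t^2/b=1/2$, the coloring separates every such pair, and then $S$ misses $T$. Since $\mathcal J$ cannot contain both an order and its reverse, $|\mathcal J|/k\le1/2$. This proves (4).

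There are at most $b^\ell$ color sequences. Lemma 2 therefore gives

$$F(0)\ge\mathbf E\log|S|\ge(1-6/t)(\log m-\ell\log b)\ge(1-7/t)\log m.\qquad∎$$

The preceding theorems let the alphabet grow. We next determine a curved region exactly on a fixed alphabet.

Let $X$ be a uniformly random cell of a $3\times3$ grid. With probability $1-\delta$, let $V$ be uniform on the four other cells that share a row or column with $X$. Otherwise let $V$ be uniform on the four cells that share neither. Let $\hat X$ be the output of a finite channel with input $X$ and strictly positive transition probabilities, conditionally independent of $V$ given $X$. Put $Y=(V,\hat X)$, so that $N(Y)=\mathcal X\setminus\{V\}$.

*Theorem 3:* Suppose that $0<\delta\le2/7$ and $H(X|\hat X)\le1$. Then the tradeoff curve begins with the arc

$$R_X=\log9-(1-\delta)\beta\log\tfrac32,\qquad R_Y=(1-\delta)(1-h(\beta)),\qquad \tfrac12\le\beta\le\tfrac35. \tag{9}$$

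It continues with slope $-1$ until it reaches $H(X|Y)$, and is constant thereafter. In particular, $F(0)-F(r)$ is of order $\sqrt r$ as $r\to0$.

*Proof:* We start with achievability. Let $Q\in\{\text{row},\text{column},\text{neither}\}$ record what $V$ shares with $X$. Let $U\in\{\text{row},\text{column}\}$ be uniform when $Q=\text{neither}$, and equal to $Q$ with probability $\beta$ otherwise. Then

$$I(Q;U)=(1-\delta)(1-h(\beta)),\qquad \Pr(U=Q)=(1-\delta)\beta.$$

Fix $\gamma>0$. Rate-distortion covering [15] gives a quantizer $Q^n\mapsto U^n$ of rate $I(Q;U)+\gamma$ that, with probability tending to one, has $U_i=Q_i$ in at least $n((1-\delta)\beta-\gamma)$ positions. Put $\rho=\log3-(1-\delta)\beta\log\frac32$, and note that $\rho>1\ge H(X|Y)$. The protocol is as follows.

1. $\mathcal E_x$ sends a random bin index of $X^n$ at rate $\rho+2\gamma$.
2. $\mathcal E_y$ forms the Slepian–Wolf estimate. It computes $Q^n$ as if the estimate were correct, and sends the index of $U^n$.
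3. For each $i$, $\mathcal E_x$ names the row or the column of $X_i$, as $U_i$ requests. This takes rate $\log3$.
4. $\mathcal E_y$ lists the sequences that lie in the named lines and avoid $V_i$ in every position. It reports whether exactly one of them lies in the bin. If not, $\mathcal E_x$ sends $X^n$.

The listed sequences always include $X^n$, so the code has zero error. The estimate is correct with probability tending to one. The set that step 4 would list from the true $Q^n$ is independent of the binning. Its size is $3^n(2/3)^{|\{i:U_i=Q_i\}|}$, which is at most $2^{n(\rho+\gamma)}$ with probability tending to one. In that case, another of its members shares the bin of $X^n$ with probability at most $2^{-n\gamma}$. Hence, for some choice of bins, the probability of sending $X^n$ vanishes. Letting $\gamma\to0$ gives (9).

For the converse, fix $\lambda\ge1$, and let $\tau=(3/2)^{1/\lambda}$ and $\nu=(1+\tau)/2\le5/4$. Let $w$ be the channel $W$ with $\delta$ replaced by $\delta'$, where

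$$\frac{\delta'}{1-\delta'}=\frac{\nu\delta}{1-\delta}.$$

Since $\delta\le2/7$, we have $\delta'\le1/3$.

A transversal is a set of three cells in distinct rows and columns. Four of the six transversals avoid $X$. With probability $(1-\delta')/2$, let $S$ be the complement of one of these four, chosen uniformly. Otherwise let $S=\mathcal X$. By symmetry, $S$ is a list.

The left side of (4) is zero when $|T|\ge2$, so let $T=\{v\}$.

- If $v$ shares a line with $x$, two of the four transversals contain $v$. Both sides of (4) equal $(1-\delta')/4$.
- Otherwise one of the four contains $v$. Then (4) reads $\delta'/4\le(1-\delta')/8$, which holds.

Thus $S$ dominates $w$. With $\kappa=(1-\delta')\nu+\delta'$, we have $\delta=\delta'/\kappa$ and $1-\delta=(1-\delta')\nu/\kappa$. Therefore

$$\mathbf E|S|^{-1/\lambda}=9^{-1/\lambda}\kappa,\qquad D(W\|w|p_X)=(1-\delta)\log\nu-\log\kappa,$$

and Lemma 2 gives

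$$R_X+\lambda R_Y\ge\log9-(1-\delta)\lambda\log\frac{1+\tau}{2}. \tag{10}$$

For $\beta=\tau/(1+\tau)$ we have $h(\beta)+\beta\log\tau=\log(1+\tau)$, so the point (9) meets (10) with equality. As $\lambda$ ranges over $[1,\infty)$, $\beta$ ranges over $(1/2,3/5]$. The endpoint $\beta=1/2$ follows by continuity. The rest of the curve is achievable by Lemma 1. It is optimal by (10) with $\lambda=1$ and by $R_X\ge H(X|Y)$. Finally, $1-h(\beta)$ is of order $(\beta-1/2)^2$ near $1/2$, which gives the last claim. ∎

## IV. DISCUSSION

The form (1) is a property of particular sources. The first example shows how it arises from Lemma 2.

*Example 1 (Binary Symmetric Channel):* Let $X$ be a uniform bit, observed through a binary symmetric channel with crossover probability in $(0,1)$. No letter is ever ruled out, so $S=\mathcal X$ dominates $W$. Lemma 2 with $\lambda=1$ gives $R_X+R_Y\ge1$, which recovers the sum-rate converse in [1, Example 2].

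In general, the sum rate can fall by almost all of $H(X)$.

*Example 2 (A Steep Segment):* For $A>\epsilon>0$, apply Theorem 1 to $f(r)=\max\{A(1-r/\epsilon),0\}$. The resulting source has $H(X)\le A+\epsilon$ and needs forward rate at least $A-\epsilon$ under zero-rate feedback. Yet the pair $(\epsilon,\epsilon)$ is achievable.

For a uniform source, one bit of feedback per letter can already give an unbounded saving.

*Example 3 (A Reading with an Error of Known Sign):* Take the ordered source on $[m]$ with the usual order and its reverse. The receiver holds a reading that is almost always right, and it knows the direction of any error.

Let $S$ be $\{X\}$ or $[m]$, each with probability $1/2$. A nonempty set $T$ cannot precede $x$ in both orders, so $S$ dominates $W$. Lemma 2 gives

$$R_X+\lambda R_Y\ge-\lambda\log\frac{1+m^{-1/\lambda}}2.$$

Choosing $m^{-1/\lambda}=\alpha/(1-\alpha)$, and using continuity at $\alpha=1/2$, we get

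$$F(1-h(\alpha))\ge\alpha\log m\qquad\text{for }\frac1{m+1}\le\alpha\le\frac12.$$

In particular $F(0)\ge\frac12\log m$, while $F(1)\to0$ as $m\to\infty$ by the proof of Theorem 2. With Lemma 6 we obtain the whole limiting curve:

$$\lim_{m\to\infty}\frac{F(r)}{\log m}=h^{-1}(1-r),\qquad0\le r\le1.$$

This is the Hamming distortion-rate function of a fair bit.

The example also shows why we use (4) instead of requiring a coupling with $S\subseteq N(Y)$. Under such a coupling, $X$ would be the least or greatest element of $S$ with probability at least $1-1/m$. This forces $\Pr(|S|\ge3)\le3/m$, and the bound $\mathbf E\log|S|$ would be at most $1+o(1)$.

Theorem 1 describes the closure of the family of curves. It does not say which curves occur exactly, nor does it give a formula for an arbitrary source. We also do not know whether the feedback rate in Theorem 2 must grow with $t$.

## APPENDIX

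The first lemma is a form of McDiarmid's replacement argument [11].

*Lemma 3:* Let $N_1,\dots,N_n,S_1,\dots,S_n$ be independent random subsets of $\mathcal X$. Suppose that $\Pr(N_i\cap T=\emptyset)\le\Pr(S_i\cap T=\emptyset)$ for all $i$ and $T$. Then, for every $A\subseteq\mathcal X^n$,

$$\Pr\Big(A\cap\prod_iN_i=\emptyset\Big)\le\Pr\Big(A\cap\prod_iS_i=\emptyset\Big).$$

*Proof:* Replace $N_i$ by $S_i$, one index at a time. At step $i$, condition on the other $n-1$ factors. Let $T$ be the set of $i$-th coordinates of those members of $A$ whose other coordinates lie in these factors. The product misses $A$ exactly when its $i$-th factor misses $T$. The replacement therefore cannot lower the probability. ∎

*Lemma 4:* Fix $a\ge1$. For all large $m$, with $k=\lceil m^{1/a}\rceil$ and $t=\lceil\log m\rceil+1$, there are functions $\phi_1,\dots,\phi_k$ with properties 1) and 2) from the proof of Theorem 1.

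*Proof:* Choose all function values independently and uniformly. By Hoeffding's inequality, 1) fails with probability at most $m^2e^{-k/18}$, which tends to zero.

Note that $k\le m\le2^{t-1}$. On a given set of $t+1$ letters, $t^2$ or more functions are constant with probability at most $(k2^{-t})^{t^2}\le2^{-t^2}$. There are at most $m^{t+1}\le2^{t^2-1}$ such sets, so 2) fails with probability at most $1/2$. ∎

The next construction is related to approximately min-wise independent permutations [14].

*Lemma 5:* Let $t\ge8$ be a power of two, $b=8t^2$, $|\Sigma|=b^t$ and $k=t^3\log b$. There are $k$ linear orders on $\Sigma$, forming $k/2$ mutually reversed pairs, such that any $6k/t$ or more of them have fewer than $4t^2$ ordered pairs of distinct letters in common.

*Proof:* Take $k/2$ independent uniform orders together with their reverses. Call a set of $t$ ordered pairs of distinct letters a *pattern* if the pairs are disjoint, or all have the same first letter, or all have the same second letter.

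A uniform order contains a given pattern with probability $2^{-t}$ or $1/(t+1)$, and both are at most $1/t$. An order and its reverse never both contain it. With $u=6k/t$, the probability that at least $u$ of our orders contain the pattern is thus at most

$$\binom{k/2}{u}\Big(\frac2t\Big)^u\le\Big(\frac{ek}{tu}\Big)^u<2^{-6k/t}.$$

There are at most $|\Sigma|^{2t}=2^{2k/t}$ patterns. So, for some choice of orders, no pattern lies in $u$ of them.

It remains to bound the size of a set of pairs that contains no pattern. In such a set, each letter lies in fewer than $2t$ pairs. A maximal family of disjoint pairs covers fewer than $2t$ letters, and every pair meets one of these letters. Hence the set has fewer than $4t^2$ pairs. ∎

*Lemma 6:* For the source of Example 3 and $0\le r\le1$, we have $\limsup_{m\to\infty}F(r)/\log m\le h^{-1}(1-r)$.

*Proof:* Label the two orders $\pm1$ so that $\Theta_i(X_i-\hat X_i)\ge0$.

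First let $r>0$, and fix $\alpha$ with $h^{-1}(1-r)<\alpha<1/2$. For large $n$, the standard covering bound gives a subset of $\{\pm1\}^{n-1}$ with covering radius at most $d=\lfloor\alpha n\rfloor$ whose members can be indexed by at most $nr-1$ bits. Use the following protocol.

1. $\mathcal E_y$ sends the index of a member $\mathbf c$ within distance $d$ of $(\Theta_i\Theta_{i+1})_{i<n}$. Both terminals set $u_1=1$ and $u_{i+1}=u_ic_i$.
2. $\mathcal E_x$ sends the integers $\sum_ii^ju_iX_i$ for $j=0,\dots,d$.
3. $\mathcal E_y$ reports whether $\hat X^n$ gives the same integers. If it does not, $\mathcal E_x$ sends $X^n$.

The sequence $(u_i\Theta_i)$ changes sign at most $d$ times. By placing roots at half-integers, we obtain a real polynomial $g$ of degree at most $d$ such that $g(i)$ is nonzero with sign $u_i\Theta_i$ for every $i\in[n]$. If the integers agree, then

$$0=\sum_ig(i)\,u_i\,(X_i-\hat X_i)=\sum_i|g(i)|\,|X_i-\hat X_i|,$$

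so $X^n=\hat X^n$. They disagree with probability at most $n/m$. Hence $R_Y\le r$ and, for fixed $n$, $R_X\le(\alpha+1/n)\log m+O(1)$. Let $m\to\infty$, then $n\to\infty$, and then $\alpha\downarrow h^{-1}(1-r)$.

For $r=0$, take $\alpha>1/2$ and $u_i\equiv1$, and perform only step 2. Terminal $\mathcal E_y$ accepts $\hat X^n$ if the integers agree and $\Theta^n$ has at most $d$ sign changes. Otherwise it declares an erasure. An accepted block is always correct. The erasure probability $\eta$ vanishes as $m\to\infty$ and then $n\to\infty$.

Treating blocks as letters, the pair formed by $X^n$ and this decision has a cycle-free support graph. By [1, Theorem 3], such a source can be delivered with zero feedback rate at a forward rate equal to its conditional entropy. This adds at most $\eta\log m$ per original letter. Letting $\alpha\downarrow1/2$ completes the proof. ∎
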